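\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\e}{\mathrm{e}}

\begin{document}
\title{The exact ultimate bound of the fractional order\\ gradient method in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the fractional order gradient method (FOGM) with order $1<\alpha<2$ and arbitrary step size $\rho$. For scalar convex functions with $\mu$-Lipschitz gradient, Chen, Wei and Wang stated that the iterates approach a region of radius $\ell=(\rho\mu)^{1/(\alpha-1)}$ around the minimizer. It is shown here that the smallest radius valid uniformly over bounded initial data is $R_\alpha\ell$, where $R_\alpha<1$ is a computable constant. In every Hilbert space the gradient norm has the sharp ultimate bound $\mu R_\alpha\ell$, and the excess over this bound decays geometrically without strong convexity. The constant equals $2^{-\alpha/(\alpha-1)}$ if and only if $\alpha\le4-2\sqrt2$. The distance to the minimizers is also bounded in the vector case, with the optimal order in the condition number. Examples show that the range of $\alpha$ cannot be enlarged.
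\end{abstract}

\section{Introduction}
Fractional order calculus supplies the gradient method (GM) with an additional parameter, the order of the derivative. One reason to use it is robustness. The conventional GM diverges on a quadratic function when its step size is too large, whereas a suitable FOGM remains stable for all step sizes. In exchange, the iterates may keep oscillating, and the size of the oscillation determines the accuracy of the method.

In \cite{pu}, a fractional derivative replaced the gradient in steepest descent, but the limit need not be a minimizer. Moving the lower terminal and truncating the series of the derivative remove this bias \cite{study,wei}. They lead to a GM whose step size is $\rho$ times the previous step length raised to the power $1-\alpha$. The closest work to the present one is that of Chen, Wei and Wang \cite{cww}. Their Theorem~1 asserts that, for $1<\alpha<2$ and any $\rho$, this method approaches a bounded region around the minimizer of a scalar convex function with $\mu$-Lipschitz gradient. Their argument gives the radius $\ell=(\rho\mu)^{1/(\alpha-1)}$, while their simulations show much smaller oscillations. In \cite{liu}, a regularized vector version based on the Euclidean norm was observed to oscillate. Linear convergence was then proved for strongly convex functions, after confining the effective step size to a suitable interval. The rates for Caputo type methods in \cite{agg,lee} also restrict the step size, and the nonconvex analysis in \cite{fed} assumes $\alpha\le1$.

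To our knowledge, the true size of the region has remained unknown, and so has the behaviour of the unmodified method in more than one dimension. This paper obtains the following results.
\begin{itemize}
\item[1)] The scalar radius is reduced from $\ell$ to $R_\alpha\ell$, and the gradient obeys the bound $\mu R_\alpha\ell$ in every Hilbert space. Both bounds are approached at a linear rate that depends only on $\alpha$ (Theorem~\ref{main}).
\item[2)] The constant $R_\alpha$ is the amplitude of a two-cycle exactly when $\alpha\le4-2\sqrt2\approx1.17$ (Theorem~\ref{value}). At $\alpha=1.1$, for instance, the radius of \cite{cww} is divided by $2048$.
\item[3)] For every $\alpha$, the constant is optimal as a uniform bound, already in dimension one. It is also attained by single runs in infinite dimension (Theorem~\ref{sharp}).
\end{itemize}

Section~\ref{s2} introduces the method and the constants. The upper bounds and their sharpness are proved in Section~\ref{s3}. Section~\ref{s4} treats the distance to the minimizers in the vector case. Section~\ref{s5} contains examples, and Section~\ref{s6} concludes.

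\section{Preliminaries and the FOGM}\label{s2}
\begin{definition}
Let $\mathcal H$ be a real Hilbert space. The class $\mathcal F_\mu$ consists of the differentiable convex functions $f:\mathcal H\to\mathbb R$ that are bounded below and have a $\mu$-Lipschitz gradient. The set of minimizers of $f$, possibly empty, is denoted by $\Omega$.
\end{definition}
Every $f\in\mathcal F_\mu$ satisfies, for all $x,y\in\mathcal H$,
\begin{equation}\label{smooth}
\frac1{2\mu}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac\mu2\|x-y\|^2 ;
\end{equation}
see \cite[Theorem 2.1.5]{nes} and, for Hilbert spaces, \cite[Chapter 18]{bc}.

Given $t_0\ne t_1$ and $\rho>0$, the FOGM is
\begin{equation}\label{fogm}
t_{k+1}=t_k-\rho\,\|\Delta_k\|^{1-\alpha}\nabla f(t_k),\qquad \Delta_k=t_k-t_{k-1},\quad k\ge1 .
\end{equation}
For $\mathcal H=\mathbb R$ this is exactly the method of \cite{cww}. In general it is the norm version of \cite{liu} without regularization. Let $T\le\infty$ be the first $k\ge1$ with $\nabla f(t_k)=0$. If $T$ is finite, the run stops and $t_k=t_T$ for $k>T$.

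Unless stated otherwise, $1<\alpha<2$. Put
\[
\beta=\alpha-1,\qquad \ell=(\rho\mu)^{1/\beta}.
\]
Replacing $t_k$ by $t_k/\ell$ and $f$ by $f(\ell\,\cdot)/(\mu\ell^2)$ reduces everything to $\rho=\mu=\ell=1$. \emph{All lemmas and proofs use this normalization.} Write
\[
g_k=\nabla f(t_k),\quad G_k=\|g_k\|,\quad d_k=\|\Delta_k\|,\quad s_k=d_k^\beta,\quad r_k=G_k/d_k .
\]
The effective step size is $1/s_k$, and for $1\le k\le T$,
\begin{equation}\label{rec}
G_k=s_kd_{k+1},\qquad s_{k+1}=s_k^{1-\beta}r_k^\beta .
\end{equation}
For $f(t)=t^2/2$ one has $r_{k+1}=|1-s_k|$, which motivates the next definition.

\begin{definition}
For $n\ge1$, an $n$-chain is a sequence $(c_0,\dots,c_{n+1})\in[0,1]^{n+2}$ with
\begin{equation}\label{chain}
c_{j+1}\le c_j^{1-\beta}(1-c_{j-1})^\beta,\qquad 1\le j\le n .
\end{equation}
Let $K_n$ be the set of final pairs $(c_n,c_{n+1})$ of $n$-chains, and let $K=\bigcap_nK_n$. Define
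\[
R_\alpha=\max_{(a,b)\in K}(1-a)b^{1/\beta},\qquad S=\max_{(a,b)\in K}b,\qquad D_\alpha=S^{1/\beta}.
\]
\end{definition}
The sets $K_n$ are compact and decreasing. A constant sequence with value in $[0,1/2]$ is a chain. Hence the maxima exist, $1/2\le S\le1$, and $R_\alpha\ge2^{-\alpha/\beta}$.

\section{Properties of the FOGM}\label{s3}
The analysis in \cite{cww} follows the steps that jump over the minimizer. We keep that idea, and call an index $k<T$ a \emph{crossing} if $\langle g_{k+1},g_k\rangle\le0$. As in performance estimation \cite{thg}, the first lemma uses $f$ only through (\ref{smooth}) at pairs of iterates. Its parts 1) and 2) are standard facts about a gradient step.

\begin{lemma}\label{step}
For $1\le k<T$ the following hold.
\begin{itemize}
\item[1)] $r_{k+1}\le\max\{s_k,1-s_k\}$.
\item[2)] $f(t_{k+1})\le f(t_k)+d_{k+1}^2/2$.
\item[3)] If $s_k>1/2$ and $k$ is a crossing, then $r_{k+1}^2\le s_k(1-s_k)\le1/4$.
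\item[4)] If $s_k>1/2$ and $k$ is not a crossing, then $f(t_{k+1})\le f(t_k)-d_{k+1}^2/8$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $s=s_k$, $d=d_{k+1}$, $\nu=g_k/G_k$, $y=g_{k+1}/d$ and $\tau=\langle y,\nu\rangle$. Then $g_k=sd\nu$, $t_k-t_{k+1}=d\nu$ and $\|y\|=r_{k+1}$. Adding the left inequality of (\ref{smooth}) for the two orderings of $t_k,t_{k+1}$ gives $\|s\nu-y\|^2\le\langle s\nu-y,\nu\rangle$, that is,
\[
\|y-(s-\tfrac12)\nu\|\le\tfrac12 .
\]
This proves 1). Squaring gives $r_{k+1}^2\le(2s-1)\tau+s(1-s)$, which proves 3). Part 2) follows from the right inequality of (\ref{smooth}). Finally, the left inequality gives
\[
f(t_k)-f(t_{k+1})\ge d^2\big[\tau+\tfrac12(s-\tau)^2\big].
\]
In case 4), $\tau>0$. The bracket is at least $1/2$ if $\tau\ge1/2$. Otherwise it is at least $\tau+\frac12(\frac12-\tau)^2=\frac12(\frac12+\tau)^2\ge\frac18$.
\end{proof}

For $c\ge0$ define
\[
\psi(c)=\max\{b:(a,b)\in K,\ a\le c\}.
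\]
This function is nondecreasing, and $\min\{c,1/2\}\le\psi(c)\le S$.

\begin{lemma}\label{env}
\begin{itemize}
\item[1)] If $0\le c\le1$ and $0\le b\le\psi(c)$, then $(1-c)b^{1/\beta}\le R_\alpha$ and $b^{1-\beta}(1-c)^\beta\le\psi(b)$.
\item[2)] If $0\le b\le S$, then $b^{1-\beta}S^\beta\le\psi(b)$.
\end{itemize}
\end{lemma}
\begin{proof}
1) Choose $a\le c$ with $(a,\psi(c))\in K$. Lowering the last entry of a chain gives $(a,b)\in K$. Appending one entry gives $(b,b^{1-\beta}(1-a)^\beta)\in K$. Both claims follow.

2) Choose $(b_*,S)\in K$. For every $n\ge2$ there is $a_n$ with $(a_n,b_*)\in K_{n-1}$ and $S\le b_*^{1-\beta}(1-a_n)^\beta$. A limit point $a_*$ satisfies the same inequality and $(a_*,b_*)\in K$. Thus $b_*\le S$, which forces $1-a_*\ge S$. For $b\le b_*$, apply 1) with $c=a_*$. For $b_*\le b\le S$, use $\psi(b)=S$.
\end{proof}

Let $\ln^+x=\ln\max\{x,1\}$. For $1\le k\le T$, the excess of a run is measured by
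\[
A_k=\ln^+\frac{s_{k+1}}{\psi(s_k)},\qquad H_k=\ln^+\frac{G_k}{R_\alpha}.
\]
Since $\e^{-A_k}s_{k+1}\le\psi(s_k)\le S$, Lemma~\ref{env} gives
\begin{equation}\label{len}
d_{k+1}\le D_\alpha\e^{A_k/\beta},\qquad (1-s_k)d_{k+1}\le R_\alpha\e^{A_k/\beta}.
\end{equation}
The second inequality is trivial when $s_k>1$. Call $k<T$ \emph{active} if $s_k\le1/2$ or $k$ is a crossing, and \emph{inactive} otherwise.

\begin{lemma}\label{lyap}
For $2\le k<T$,
\begin{align*}
A_{k+1}&\le(1-\beta)A_k, & H_{k+1}&\le H_k/2+A_k/\beta &&\text{if $k$ is active},\\
A_{k+1}&\le(1-\beta)A_k+\beta A_{k-1}, & H_{k+1}&\le H_k &&\text{if $k$ is inactive}.
\end{align*}
\end{lemma}
\begin{proof}
Let $b=\e^{-A_k}s_{k+1}$. Then $b\le\psi(s_k)\le S$ and $\psi(b)\le\psi(s_{k+1})$. By (\ref{rec}),
\begin{equation}\label{next}
s_{k+2}=\e^{(1-\beta)A_k}\,b^{1-\beta}r_{k+1}^\beta .
\end{equation}

Case 1: $s_k\le1/2$. Lemma~\ref{step} gives $r_{k+1}\le1-s_k$. Hence $b^{1-\beta}r_{k+1}^\beta\le\psi(b)$ by part 1) of Lemma~\ref{env}. Also $G_{k+1}\le(1-s_k)d_{k+1}$.

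Case 2: $s_k>1/2$ and $k$ is a crossing. Now $r_{k+1}\le1/2\le S$, so $b^{1-\beta}r_{k+1}^\beta\le\psi(b)$ by part 2) of Lemma~\ref{env}. Also $G_{k+1}^2\le s_k(1-s_k)d_{k+1}^2=G_k(1-s_k)d_{k+1}$.

Case 3: $k$ is inactive. Now $r_{k+1}\le s_k\le S\e^{A_{k-1}}$, so $b^{1-\beta}r_{k+1}^\beta\le\e^{\beta A_{k-1}}\psi(b)$, again by part 2). Also $G_{k+1}\le s_kd_{k+1}=G_k$.

In each case (\ref{next}) gives the claim for $A_{k+1}$. The estimate of $G_{k+1}$ and (\ref{len}) give the claim for $H_{k+1}$.
\end{proof}

\subsection{Convergence capability and rate}
Every run satisfies, for some $B\ge1$,
\begin{equation}\label{init}
\|\Delta_1\|\le B\ell,\qquad \|\Delta_2\|\le B\ell,\qquad f(t_1)-\inf f\le B\mu\ell^2 .
\end{equation}

\begin{theorem}\label{main}
Let $1<\alpha<2$ and $B\ge1$. There are $q=q(\alpha)\in(0,1)$ and $C=C(\alpha,B)$ with the following property. For every Hilbert space $\mathcal H$, every $f\in\mathcal F_\mu$ and every $\rho>0$, each run of FOGM (\ref{fogm}) obeying (\ref{init}) satisfies
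\begin{equation}\label{bound}
\|\nabla f(t_k)\|\le\mu\ell\,(R_\alpha+Cq^k),\qquad \|\Delta_k\|\le\ell\,(D_\alpha+Cq^k),\qquad k\ge1 .
\end{equation}
If $\mathcal H=\mathbb R$ and $\Omega\ne\emptyset$, then also
\begin{equation}\label{radius}
\dist(t_k,\Omega)\le\ell\,(R_\alpha+C'q^k),\qquad k\ge1,
\end{equation}
where $C'$ depends on $f,\mu,\rho,\alpha,B$ but not on the run.
\end{theorem}
\begin{proof}
It suffices to consider $k\le T$. The letter $C$ denotes constants depending only on $\alpha$ and $B$.

\emph{Step 1: rough bounds.} Lemma~\ref{step} and (\ref{rec}) give $s_{k+2}\le\max\{s_{k+1},s_k,1\}$. Hence $d_k\le B$, $s_k\le B$ and $G_k\le B^2$ for $k\ge1$, and $r_k\le B$ for $k\ge2$. Part 2) of Lemma~\ref{env} gives $\psi(c)\ge2^{-\beta}\min\{c,1/2\}^{1-\beta}$. With (\ref{rec}), this yields $A_k\le\ln(2B)$ for $k\ge2$. These bounds settle (\ref{bound}) for $k\le3$, so assume $T\ge3$.

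\emph{Step 2: active indices contract the excess.} For $k\ge3$, let $N_k$ be the number of active indices in $[3,k)$, and let $M_k=\max\{A_{k-1},A_k\}$. By Lemma~\ref{lyap}, $M_k$ is nonincreasing. If $k$ is active and $k+2\le T$, then
\[
A_{k+1}\le(1-\beta)M_k,\qquad A_{k+2}\le\big((1-\beta)^2+\beta\big)M_k .
\]
Thus $M_{k+2}\le\theta^2M_k$, where $\theta=(1-\beta+\beta^2)^{1/2}\in(1/2,1)$. Using every second active index, we get
\[
A_k\le\theta^{2\lfloor N_k/2\rfloor}M_3\le C\theta^{N_k}.
\]
The quantity $H_k$ does not increase at inactive indices, and $H_{k+1}\le H_k/2+C\theta^{N_k}$ at active ones. Since $H_3\le C$ and $\theta>1/2$, induction gives $H_k\le C\theta^{N_k}$ with a larger constant.

\emph{Step 3: a fixed proportion of the indices is active.} Let $\sigma=2^{-2/\beta}/8$. By part 4) of Lemma~\ref{step}, $f$ decreases at each inactive index $i$. If $i+1$ is also inactive, then $s_{i+1}>1/2$ and the decrease is at least $\sigma$. At least $k-4-2N_k$ indices in $[3,k)$ are of this kind.

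At an active index $i\ge3$, (\ref{len}) and Step 2 show that $f$ increases by at most
\[
\tfrac12d_{i+1}^2\le\tfrac12\e^{2A_i/\beta}\le\tfrac12+C\theta^{N_i}.
\]
The numbers $N_i$ are distinct at distinct active indices, so these increases total at most $N_k/2+C$. Since $f(t_3)-\inf f\le B+B^2$, it follows that
\[
\sigma(k-4-2N_k)\le N_k/2+C .
\]
As $2\sigma+1/2\le1$, we obtain $N_k\ge\sigma k-C$. Therefore $A_k,H_k\le Cq^k$ for $k\ge3$, with $q=\theta^\sigma$. Together with (\ref{len}) and Step 1, this proves (\ref{bound}) and also
\begin{equation}\label{over}
(1-s_k)d_{k+1}\le R_\alpha+Cq^k,\qquad 1\le k<T .
\end{equation}

\emph{Step 4: the scalar radius.} Let $\mathcal H=\mathbb R$, $E_k=\dist(t_k,\Omega)$ and $w_k=(E_k-R_\alpha)^+$. Since $f'$ is monotone, there is $\gamma>0$ such that $|f'|\ge\gamma$ at all points at distance at least $R_\alpha$ from $\Omega$. In particular, $w_1\le B/\gamma$.

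If $k$ is a crossing, the segment from $t_k$ to $t_{k+1}$ contains a minimizer. Since $E_k\ge G_k$,
\[
E_{k+1}\le d_{k+1}-E_k\le(1-s_k)d_{k+1},
\]
and (\ref{over}) gives $w_{k+1}\le Cq^k$. If $k$ is not a crossing, then $E_{k+1}=E_k-G_k/s_k$, so $w_{k+1}\le(w_k-\gamma/B)^+$.

Consequently $w_k\le C+B/\gamma$ for all $k$. There is thus an integer $L$, independent of the run, such that $w_k=0$ after $L$ consecutive indices without a crossing. If $k>L$ and $w_k>0$, the last crossing before $k$ is at least $k-L$, so $w_k\le Cq^{k-L}$. This proves (\ref{radius}).
\end{proof}

\begin{remark}
Theorem~\ref{value} below shows that $R_\alpha<1$. Hence (\ref{radius}) implies \cite[Theorem 1]{cww} with a strictly smaller radius for every $\alpha$. The proof given there is not used here. Its inequality (22) estimates a negative power of a step length from an upper bound on that length, so very short steps are not covered. In the proof above, $\psi$ controls the step that follows a short one.
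\end{remark}

\subsection{Convergence accuracy}
We now evaluate $R_\alpha$ and show that it cannot be lowered. The tool is that the beginning of a chain has little influence on its end.

\begin{lemma}\label{damp}
Let $(c_j)$ be an $n$-chain and $0<\eta\le1$. Then
\[
c_0'=1-\eta,\qquad c_1'=\eta c_1,\qquad c_j'=\eta^{(1-\beta)^{j-2}}c_j\quad(2\le j\le n+1)
\]
is an $n$-chain.
\end{lemma}
\begin{proof}
First, $c_2'\le\eta c_1^{1-\beta}=(c_1')^{1-\beta}(1-c_0')^\beta$. For $j\ge2$ we have $c_{j+1}'\le(c_j')^{1-\beta}(1-c_{j-1})^\beta$ and $c_{j-1}'\le c_{j-1}$.
\end{proof}

\begin{theorem}\label{value}
Let $R^{(n)}=\max_{(a,b)\in K_n}(1-a)b^{1/\beta}$.
\begin{itemize}
\item[1)] For every $n\ge1$,
\begin{equation}\label{approx}
2^{-(1-\beta)^{n-1}/\beta}R^{(n)}\le R_\alpha\le R^{(n)}\le\beta(1-\beta)^{(1-\beta)/\beta}<1 .
\end{equation}
\item[2)] If $\alpha\le4-2\sqrt2$, then $R_\alpha=2^{-\alpha/(\alpha-1)}$ and $D_\alpha=2^{-1/(\alpha-1)}$.
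\item[3)] If $\alpha>4-2\sqrt2$, then $R_\alpha>2^{-\alpha/(\alpha-1)}$ and $D_\alpha>2^{-1/(\alpha-1)}$.
\end{itemize}
\end{theorem}
\begin{proof}
1) We have $R_\alpha\le R^{(n)}\le R^{(1)}=\max_{0\le c\le1}(1-c)c^{(1-\beta)/\beta}$, and this maximum is attained at $c=1-\beta$. For the lower bound, apply Lemma~\ref{damp} with $\eta=1/2$ to a chain attaining $R^{(n)}$. Since $c_0'=1/2$ and $c_1'\le1/2$, any number of entries $1/2$ may be placed in front of the new chain. Its final pair therefore lies in $K$, and the bound follows from $c_n'\le c_n$.

2) Here $\beta\le3-2\sqrt2$, so $(1-\beta)^2\ge4\beta$. Hence there are $p_1,p_2\in(0,1)$ with $p_1+p_2=1-\beta$ and $p_1p_2=\beta$. Take an $n$-chain with $c_{n+1}>0$. Then $c_j>0$ for all $j\ge1$, and we put $u_j=\ln(2c_j)$. The inequality $4c(1-c)\le1$ gives $2(1-c_j)\le\e^{-u_j}$, so
\[
u_{j+1}\le(1-\beta)u_j-\beta u_{j-1},\qquad 2\le j\le n .
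\]
For $z_j=u_{j+1}-p_1u_j$ this reads $z_j\le p_2z_{j-1}$. Moreover, $c_2\le c_1^{1-\beta}$ gives $z_1\le p_2u_1+\beta\ln2\le1$. Therefore
\[
z_j\le p_2^{j-1},\qquad u_{j+1}\le p_1u_j+p_2^{j-1},\qquad u_1\le1 .
\]
It follows that $u_j\le\epsilon_j$ for a sequence $\epsilon_j\to0$ that does not depend on the chain. Letting $n\to\infty$ gives $S\le1/2$. Also,
\[
2^{\alpha/\beta}(1-c_n)c_{n+1}^{1/\beta}\le\exp\Big(\frac{u_{n+1}}\beta-u_n\Big)
=\exp\Big(\Big(\frac1{p_2}-1\Big)u_n+\frac{z_n}\beta\Big)\le1+o(1),
\]
uniformly over the chains. Thus $R_\alpha\le2^{-\alpha/\beta}$. The reverse inequalities hold because $(1/2,1/2)\in K$.

3) Let $c_j=1/2$ for $j\le0$, let $c_1=\e^{-\varepsilon}/2$ with $\varepsilon\ge0$, and continue with equality in (\ref{chain}). All pairs $(c_j,c_{j+1})$ lie in $K$. The derivatives $y_j$ of $\ln c_j$ at $\varepsilon=0$ satisfy
\[
y_0=0,\qquad y_1=-1,\qquad y_{j+1}=(1-\beta)y_j-\beta y_{j-1}\quad(j\ge1).
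\]
The derivative of $\ln[(1-c_j)c_{j+1}^{1/\beta}]$ is $y_{j+1}/\beta-y_j$. For $j\ge0$ this is another nonzero solution of the same recurrence. The characteristic roots are now nonreal. Each nonzero real solution is therefore a nonzero multiple of $\beta^{j/2}\cos(j\phi+\phi_0)$ with $0<\phi<\pi$, and so takes a positive value. A small $\varepsilon>0$ then gives both strict inequalities.
\end{proof}

\begin{remark}
For $f(t)=\mu t^2/2$, the sequence $t_k=(-1)^k2^{-\alpha/\beta}\ell$ is a run with effective step size $2/\mu$. Such two-cycles appear in the simulations of \cite{cww}, and they are familiar for GM at the edge of stability \cite{lit}. Part 2) says that for $\alpha\le4-2\sqrt2$ this cycle attains the bounds of Theorem~\ref{main}. Comparing a delayed logistic equation with a linear one, as in parts 2) and 3), is a classical idea of oscillation theory; see \cite{bb}.
\end{remark}

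\begin{lemma}\label{shoot}
Let $a_j:[0,\xi_0]\to[0,1)$, $j\ge0$, be continuous functions with $a_j(0)=0$, $a_1(\xi_0)>0$ and $a_{j+1}=a_j^{1-\beta}(1-a_{j-1})^\beta$ for $j\ge1$. Then
\[
\liminf_{n\to\infty}\max_{[0,\xi_0]}(1-a_n)a_{n+1}^{1/\beta}\ge R_\alpha,\qquad
\liminf_{n\to\infty}\max_{[0,\xi_0]}a_{n+1}\ge S .
\]
\end{lemma}
\begin{proof}
Let $\eta=\min\{a_1(\xi_0),1-\max a_0\}>0$. Take any $n$-chain $(c_j)$ and form $(c_j')$ as in Lemma~\ref{damp}. For $1\le j\le n+1$, let $\xi_j$ be the first point at which $a_j=c_j'$. We show that these points exist and that $\xi_j\le\xi_{j-1}$.

For $j=1$ this follows from $c_1'\le a_1(\xi_0)$. Suppose it holds up to some $j\le n$. We have $a_{j-1}\le c_{j-1}'$ on $[0,\xi_{j-1}]$, by the definition of $\xi_{j-1}$ if $j\ge2$ and by the choice of $\eta$ if $j=1$. Hence
\[
a_{j+1}(\xi_j)\ge(c_j')^{1-\beta}(1-c_{j-1}')^\beta\ge c_{j+1}',
\]
and the intermediate value theorem completes the induction.

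At $\xi_{n+1}$ we now have $a_n\le c_n'\le c_n$ and $a_{n+1}=\eta^{(1-\beta)^{n-1}}c_{n+1}$. Choose chains whose final pairs attain $R_\alpha$ or $S$, and let $n\to\infty$.
\end{proof}

\begin{theorem}\label{sharp}
Let $1<\alpha<2$ and $\rho,\mu>0$.
\begin{itemize}
\item[1)] For $f(t)=\mu t^2/2$ on $\mathbb R$ and $t_1=\ell/2$,
\[
\lim_{k\to\infty}\ \sup_{-\ell/2\le t_0\le0}|t_k|=R_\alpha\ell,\qquad
\lim_{k\to\infty}\ \sup_{-\ell/2\le t_0\le0}|\Delta_k|=D_\alpha\ell .
\]
\item[2)] On a separable Hilbert space of infinite dimension, there are $f\in\mathcal F_\mu$ with $\Omega\ne\emptyset$ and a single run with
\[
\limsup_{k\to\infty}\|\nabla f(t_k)\|=\mu R_\alpha\ell,\qquad \limsup_{k\to\infty}\|\Delta_k\|=D_\alpha\ell .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Theorem~\ref{main} gives all the upper bounds. For the lower bounds, note that if $s_1<1$ and $r_1\le1$, then Lemma~\ref{step} and (\ref{rec}) imply
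\begin{equation}\label{small}
r_k\le1,\qquad s_{k+1}\le s_k^{1-\beta}<1,\qquad 1\le k\le T .
\end{equation}

1) Let $t_0=\xi-1/2$ with $0<\xi\le1/2$. Then (\ref{small}) holds and $t_{k+1}=(1-1/s_k)t_k\ne0$. Thus $r_{k+1}=1-s_k$ and $|t_{k+1}|=(1-s_k)s_{k+1}^{1/\beta}$. As $\xi\to0$ we have $t_2\to0$ and $d_2\to1/2$. Hence $s_3\to0$, and by (\ref{small}) $s_k\to0$ for each $k\ge3$. Apply Lemma~\ref{shoot} to $a_j=s_{j+3}$.

2) For $0\le\omega<\pi/2$, let $Q_\omega=\{(u,v)\in\mathbb R^2:|u|\cos\omega\le v\sin\omega\}$ and $F_\omega=\frac12\dist(\cdot,Q_\omega)^2$. Then $F_0=u^2/2$, and for $v\ge0$,
\begin{equation}\label{cone}
\nabla F_\omega(u,v)=(|u|\cos\omega-v\sin\omega)^+\,(\sgn(u)\cos\omega,\,-\sin\omega).
\end{equation}
Let $\mathcal H$ be the space of square summable sequences of blocks $(u_j,v_j)\in\mathbb R^2$, and let $f=\sum_{j\ge1}F_{1/j}(u_j,v_j)$. This is half the squared distance to a closed convex cone, so $f\in\mathcal F_1$ and $0\in\Omega$. Take $t_0=0$ and $t_1$ in
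\[
X=\{t\in\mathcal H:\ 0<\|t\|<1,\ v_j=0\text{ for all }j\}.
\]
Then (\ref{small}) holds. The set $X$ is open in a closed subspace, so it is a Baire space.

\emph{Runs with finitely many nonzero blocks stop.} This is an instance of finite termination of over-relaxed projections, in the spirit of \cite{ms}. A block inside its cone never moves again. For a block outside its cone, (\ref{cone}) shows that $v$ increases by $\sin\omega$ times the distance moved. As $1/s_k>1$, its new position $(u',v')$ satisfies $\sgn(u)u'\cos\omega<v'\sin\omega$. If this position is still outside the cone, then $u'$ and $u$ have opposite signs, and so
\begin{equation}\label{jump}
d_{k+1}\ge|u'-u|>|u|>v\tan\omega .
\end{equation}
Every nonzero block has $v>0$ from time $2$ on. If it stayed outside its cone forever, $v$ would grow by a factor of at least $1+\sin\omega\tan\omega$ at each step. Then (\ref{jump}) would contradict $d_{k+1}<1$. This proves the claim.

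\emph{A small new block restarts the oscillation.} For $m\ge2$, let $U_m$ be the set of $t_1\in X$ such that $G_k>(1-1/m)R_\alpha$ for some $k\ge m$. It is open, because the iterates depend continuously on $t_1$ until the run stops. We show that it is dense.

Points with finitely many nonzero blocks are dense in $X$. Fix one, and let $T\ge2$ be its stopping time. Adjoin an auxiliary block with cost $F_0$, equal to $(0,0)$ at time $0$ and to $(\xi,0)$ at time $1$. For small $\xi>0$, (\ref{small}) still holds. The auxiliary block is multiplied by $1-1/s_k\ne0$ at each step, so the new run never stops.

As $\xi\to0$, the iterates up to time $T+1$ tend to the original ones. In particular $d_{T+1}\to0$, while the $v$-coordinates of the old nonzero blocks at time $T$ have positive limits. By (\ref{jump}), there is $\xi_0>0$ such that for $\xi\le\xi_0$ all old blocks lie in their cones from time $T+1$ on. After that only the auxiliary block moves, so
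\[
r_{k+1}=1-s_k,\qquad G_{k+1}=(1-s_k)s_{k+1}^{1/\beta},\qquad k\ge T+1 .
\]
By (\ref{small}), the functions $a_j=s_{T+1+j}$, extended by $0$ at $\xi=0$, satisfy the hypotheses of Lemma~\ref{shoot}. Hence $G_k>(1-1/m)R_\alpha$ for some $k\ge m$ and some $\xi\in(0,\xi_0]$.

The first $k$ iterates depend continuously on the angle of the auxiliary block. The strict inequality therefore persists when this block is replaced by an unused block $j$ of $\mathcal H$ with $j$ large. Since $\xi_0$ can be taken arbitrarily small, $U_m$ is dense.

The same argument applies to the sets defined by $d_k>(1-1/m)D_\alpha$ for some $k\ge m$. By Baire's theorem, some $t_1$ lies in all sets of both families. Its run has the required properties.
\end{proof}

\section{Further discussion of the vector case}\label{s4}
In dimension at least two, no radius depending only on $\rho$, $\mu$ and $\alpha$ exists; see Example~\ref{exk}. The iterates still approach a bounded neighbourhood of $\Omega$, whose size is determined by one sublevel set.

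\begin{theorem}\label{vector}
Let $f\in\mathcal F_\mu$ with $\Omega\ne\emptyset$, and suppose that
\[
W=\sup\{\dist(t,\Omega):\ f(t)\le\min f+\mu R_\alpha^2\ell^2/2\}
\]
is finite. Then every run of (\ref{fogm}) satisfies
\[
\limsup_{k\to\infty}\dist(t_k,\Omega)^2\le W^2+R_\alpha D_\alpha\ell^2 .
\]
In particular, if $f$ is $\lambda$-strongly convex with minimizer $t^*$, and $\kappa=\mu/\lambda$, then
\begin{equation}\label{kappa}
\limsup_{k\to\infty}\|t_k-t^*\|\le\ell\sqrt{\kappa R_\alpha^2+R_\alpha D_\alpha}.
\end{equation}
\end{theorem}
\begin{proof}
Assume $T=\infty$ and $\min f=0$. Let $z$ be the minimizer nearest to $t_k$, and let $E_k=\|t_k-z\|$. By (\ref{smooth}), $\langle g_k,t_k-z\rangle\ge f(t_k)+G_k^2/2$. Expanding $\|t_{k+1}-z\|^2$ gives
\[
E_{k+1}^2\le E_k^2-\frac{2f(t_k)}{s_k}+(1-s_k)d_{k+1}^2 .
\]
By (\ref{bound}) and (\ref{over}), the last term is at most $R_\alpha D_\alpha+o(1)$. It equals $G_k(1-s_k)d_{k+1}/s_k$, so it is also at most $(R_\alpha^2+o(1))/s_k$.

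Fix $\varepsilon>0$ and suppose $E_k\ge W+2\varepsilon$. The point of the segment $[z,t_k]$ at distance $W+\varepsilon$ from $z$ has that same distance from $\Omega$, so its value exceeds $R_\alpha^2/2$. By convexity,
\[
2f(t_k)\ge R_\alpha^2\,\frac{W+2\varepsilon}{W+\varepsilon}.
\]
Since $s_k\le B$, for large $k$ the quantity $E_k^2$ then falls by at least a fixed positive amount. If instead $E_k<W+2\varepsilon$, then $E_{k+1}^2\le(W+2\varepsilon)^2+R_\alpha D_\alpha+\varepsilon$ for large $k$. The latter bound therefore holds for all large $k$. Let $\varepsilon\to0$.

Finally, strong convexity gives $f(t)\ge\lambda\|t-t^*\|^2/2$, whence $W^2\le\kappa R_\alpha^2\ell^2$.
\end{proof}

\begin{remark}
In $\mathbb R^n$, a convex function with a nonempty bounded set of minimizers has bounded sublevel sets. For every such $f\in\mathcal F_\mu$ and every $\rho$, the FOGM thus converges to a bounded region that does not depend on the initial points.
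\end{remark}

\section{Illustrative examples}\label{s5}
\begin{example}
Theorem~\ref{value} gives the following values, to be compared with the constant $1$ of \cite{cww}.
\begin{itemize}
\item[1)] For $\alpha=1.1$, $R_\alpha=2^{-11}$.
\item[2)] For $\alpha=1.5$, $0.2<R_\alpha<0.202$, while the two-cycle has amplitude $0.125$. The upper bound is $R^{(2)}=\max_{0\le c\le1}c(1-c)(1-c^2)$, attained at $c=(\sqrt{17}-1)/8$. The lower bound comes from the chains
\[
0.001,\ \dots,\ 0.001,\ 0.023,\ 0.15,\ 0.38,\ \sqrt{0.323}.
\]
\item[3)] As $\alpha\to2$, $R_\alpha\to1$. To see this, put $\epsilon=1-\beta$ and use the $2$-chain $(0,\epsilon^{1/\epsilon},\epsilon,\epsilon^\epsilon(1-\epsilon^{1/\epsilon})^\beta)$ in (\ref{approx}).
\end{itemize}
\end{example}

\begin{example}
Convergence to a bounded region for arbitrary $\rho$ fails outside $1<\alpha<2$. For $\alpha\le1$, take $f(t)=t^2/2$, $\rho=3$, $t_0=0$ and $t_1=1$. By induction $d_k\ge1$ and $|t_{k+1}|\ge2|t_k|$.

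For $\alpha\ge2$, take $\rho=1$ and $f'(t)=\max\{-1,\min\{t,1\}\}$. Then $d_{k+1}=d_k^{-\beta}$ whenever $|t_k|\ge1$. If $\alpha=2$, let $L\ge3$ and $p=(L-1/L)/2$. The points
\[
p+1/L,\quad p,\quad -p-1/L,\quad -p
\]
form a four-cycle of arbitrarily large amplitude. If $\alpha>2$, choose $L\ge4$ with $L^{\beta^2-1}\ge2$, and let $t_0=1+L^{-1/\beta}$ and $t_1=1$. Then $d_2=L$. By induction,
\[
1\le|t_{2i-1}|\le d_{2i}/2\le|t_{2i}|,\qquad d_{2i+2}=d_{2i}^{\beta^2}\ge2d_{2i},
\]
so the run is unbounded.
\end{example}

\begin{example}\label{exk}
The order $\sqrt\kappa$ in (\ref{kappa}) is optimal in the plane. Let $\rho=\mu=1$, $\kappa>2$, $\lambda=1/\kappa$ and $\sin^2\omega=\lambda/(1-\lambda)$. The function $f=(1-\lambda)F_\omega+\frac\lambda2\|\cdot\|^2$ belongs to $\mathcal F_1$ and is $\lambda$-strongly convex, with minimizer $0$. By (\ref{cone}), its gradient at $(\pm u,\frac u2\cot\omega)$ is $(\pm u/2,0)$ for $u>0$. When $2u=4^{-1/\beta}$, these two points form a two-cycle of (\ref{fogm}). Their distance from the minimizer is $4^{-\alpha/\beta}\sqrt{\kappa+2}$.
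\end{example}

\begin{example}
In \cite[Remark 1]{cww}, the vector method takes the power $1-\alpha$ of each component of $|\Delta_k|$ separately. No uniform bound like (\ref{bound}) holds for that version. Take $f(u,v)=u^2+uv+v^2$, $\rho=1$, $\Delta_1=(1,1)$, and $t_1$ with $g_1=(\xi,1)$. Let $\xi\downarrow0$ and $M=\xi^{-\beta}$. Direct calculation gives
\[
\Delta_2=-(\xi,1),\qquad g_2=-(1+\xi)(1,1),\qquad \Delta_3=(1+\xi)(M,1).
\]
Thus (\ref{init}) holds with a fixed $B$. Next, componentwise,
\[
g_3\sim(2M,M),\qquad \Delta_4\sim(-2M^{1-\beta},-M),\qquad g_4\sim(M,-M).
\]
Suppose that $g_k\sim(M,-M)$, and that both components of $|\Delta_k|$ tend to infinity and are $O(M)$. Then both components of $|\Delta_{k+1}|$ tend to infinity and are $o(M)$, so $g_{k+1}\sim(M,-M)$. Hence $\|g_k\|\to\infty$ as $\xi\downarrow0$ for every fixed $k\ge4$.
\end{example}

\section{Conclusion}\label{s6}
This paper has determined the sharp uniform ultimate bounds for the gradient and the step length of the FOGM on smooth convex functions. They hold for all $1<\alpha<2$, all step sizes and all dimensions, and they are approached at a linear rate. In the scalar case they give the exact uniform radius $R_\alpha(\rho\mu)^{1/(\alpha-1)}$. The worst case is a two-cycle up to $\alpha=4-2\sqrt2$, and an overshoot of that cycle beyond it. One question is not settled here. For $\alpha>4-2\sqrt2$ and a fixed finite dimension, the best constant for the upper limit of the gradient along a single run is only shown to lie between $2^{-\alpha/(\alpha-1)}$ and $R_\alpha$.

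\end{document}
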